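\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{Safe and Smooth Crossing on Planar Closed Paths with Many Unsignalized Intersections: A Sharp Threshold for Travel-Time Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much speed variation is needed to extend {\it safe} and {\it smooth crossing} from a closed path with one intersection to planar closed paths with $m$ intersections. Single-integrator vehicles must pass every intersection at least $\tau$ apart in time. Each block between intersections takes at least $B\geq4\tau$ to traverse, and its travel time can be adjusted by at least $w$ for each full $B$ of its minimum travel time. We prove that $w=\tau$ is a {\it sharp threshold}. For $w<\tau$, we construct paths on which the flow decays polynomially in $m$, whatever the controller, fleet size, and spacing. For $w>\tau$, every path admits a safe offline schedule whose flow is bounded below independently of $m$, $B$, and the geometry. Equal headways give such a guarantee if and only if $w\geq2\tau$. When all blocks share one speed band, the critical block length is located to within half the distance covered in time $\tau$ at top speed. The case $w=\tau$ remains open.
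\end{abstract}

\section{Introduction}

Connected and autonomous vehicles can pass an intersection without traffic signals by interleaving with the crossing stream. Ideally, they do so at an almost constant speed. On a closed path, however, the same vehicles form both streams at every intersection, and a timing that suits one intersection may be unsafe at another. It is therefore important to know how much speed variation the road itself forces, before any controller is designed.

The related studies fall into three groups, according to whether they treat one intersection, a periodic network timetable, or general schedules on fixed routes.

\textbf{(i)} For one intersection on open roads, slot-based and polling-based coordination were analyzed in \cite{tachet,miculescu}, and a deadline version of the crossing problem was shown to be NP-complete in \cite{dasler15}. Closest to the present work, Hu, Pei, Ahmed, and Jayawardhana \cite{hu} considered a closed path with one central intersection. They showed that an odd number of equally spaced vehicles can cross at a common constant speed, and proposed a distributed controller with a local convergence analysis. They left uneven and multiple intersections open.

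\textbf{(ii)} For networks, periodic timetables with interval constraints were formalized in \cite{serafini}, and modular circulations were applied to traffic management in \cite{dasler19}. Rhythmic control \cite{lin} interleaves platoons on one-way grids by matching block travel times to a common period. More recently, platoon sizes, orders, and offsets were optimized jointly for several conflict points in \cite{pu}.

\textbf{(iii)} For fixed routes in general graphs, Leighton, Maggs, and Rao \cite{lmr} used random delays and the Lov\'asz local lemma to schedule packets within a constant factor of the optimum; see also Rothvo\ss{} \cite{rothvoss}. These constructions use integer transit times and remove the last conflicts by stretching time, which a narrow speed band does not permit.

To our knowledge, the least speed variation that keeps the flow from vanishing as intersections are added has not been determined. Two difficulties arise. \textbf{(i)} An impossibility proof must cover vehicles that bunch into convoys and regroup along the way. \textbf{(ii)} A vehicle that avoids a crossing vehicle by itself must be able to leave a time window of length $2\tau$, where $\tau$ is the safety time. With less slack, both vehicles must adjust, and on a closed path their adjustments affect one another indefinitely.

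\noindent\emph{Contribution:} We consider planar closed paths with at most $m$ intersections. Each block takes at least $B\geq4\tau$ and has a travel-time slack of at least $w$ per full $B$ of its minimum travel time. The results are as follows.
\begin{enumerate}
\item For $w<\tau$, we construct paths on which every safe motion has a headway of order at least $m$, and paths on which every safe motion has polynomially small flow;
\item For $w>\tau$, we construct on every path a safe schedule whose headways are bounded in terms of $w$ and $\tau$ alone. This halves the slack $2\tau$ that the elementary rhythmic schedule needs, and no further reduction is possible;
\item We show that equal headways, as required in \cite{hu}, cannot give such a bound for any $w<2\tau$.
\end{enumerate}

The impossibility results apply to every controller that respects the speed bands, including centralized ones. The positive result is an existence theorem for reference trajectories. Its constant is far from practical, and we do not design a distributed feedback law for it.

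\noindent\emph{Notation:} The reals and integers are $\mathbb R$ and $\mathbb Z$, and $\mathbb Z_i^j=\{i,\dots,j\}$. For intervals $I,I'$, we write $I'-I=\{y-x\mid y\in I',\,x\in I\}$. A formula containing $\pm$ and $\mp$ is read once with the upper signs and once with the lower signs.

\section{Preliminary}

\subsection{Multi-Intersection Closed Paths}
Let $\mathcal P$ be an oriented regular closed curve in the plane. We assume that its only multiple points are $m\geq1$ transversal double points, called intersections. One lap makes $2m$ visits to intersections. We call the successive visits {\it sites} and number them by $e\in\mathbb Z$, so that site $e+2m$ repeats site $e$ one lap later. We write $e\sim e'$ if the two sites lie on different branches of the same intersection.

Planarity enters only through Gauss's parity condition \cite{rademacher}: between the two visits to a double point, the curve makes an even number of visits to double points. Equivalently,
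\begin{equation}\label{parity}
e\sim e'\quad\Longrightarrow\quad e-e'\ \text{is odd}.
\end{equation}

The road from site $e-1$ to site $e$ is {\it block} $e$. It has a length $\ell_e$ and a speed band $[v_e^-,v_e^+]$ with $v_e^->0$. Its possible travel times form the interval
\begin{equation}\label{interval}
I_e=[b_e,b_e+w_e],\quad b_e=\frac{\ell_e}{v_e^+},\quad w_e=\frac{\ell_e}{v_e^-}-\frac{\ell_e}{v_e^+}.
\end{equation}
We call $w_e$ the {\it slack} of the block. All these data are $2m$-periodic in $e$.

\subsection{Multi-Vehicle Systems}
As in \cite{hu}, the vehicles obey $\dot\theta_i=u_i$, where we take $\theta_i$ to be arc length. They do not overtake along the path, and are labeled by $\mathcal V=\mathbb Z_0^{n-1}$ in the order in which they reach site $0$. A pair $(i,e)$ is a {\it passage}, and $t_i(e)$ is the time at which vehicle $i$ reaches site $e$. We set $t_n(e):=t_0(e+2m)$ and call the differences $t_{i+1}(e)-t_i(e)$ {\it headways}.

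\subsection{Safe- and Smooth-Crossing Schedules}
In \cite{hu}, safety means a nonzero separation of point vehicles. To measure flow, we require a separation of at least $\tau>0$ in time. Unless physical units are shown, time is scaled so that $\tau=1$.

\begin{definition}\label{def_schedule}
(Safe- and Smooth-Crossing Schedule) A fleet size $n\geq1$ and times $t_i(e)$, $i\in\mathcal V$, $e\geq0$, form a safe- and smooth-crossing schedule, or simply a schedule, if the following hold.
\begin{description}
\item[{\bf S1.}] {\bf (Speed band):} $t_i(e)-t_i(e-1)\in I_e$ for all $i$ and all $e\geq1$.
\item[{\bf S2.}] {\bf (Following safety):} Every headway is at least $1$.
\item[{\bf S3.}] {\bf (Crossing safety):} $|t_i(e)-t_j(e')|\geq1$ for all $i,j$ and all $e\sim e'$.
\end{description}
The schedule is uniform if all its headways are equal.
\end{definition}

Any closed-loop motion that eventually respects the speed bands and the safety time gives a schedule, once its transient is discarded. Conversely, a schedule is realized by a constant input on each block. The headway inside a block is then a convex combination of the headways at its ends. The steady state of \cite{hu} is a uniform schedule with zero slack.

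The {\it flow} of a schedule is $\limsup_{t\to\infty}N(t)/t$, where $N(t)$ counts the passages through sites $0,2m,4m,\dots$ up to time $t$. If all headways are at most $H$, the flow is at least $1/H$. The {\it capacity} $Q(\mathcal P)$ is the supremum of the flow over all schedules.

\subsection{Problem Formulation}

\begin{assumption}\label{assump}
For given $B\geq4$ and $w\geq0$, every block satisfies $b_e\geq B$ and $w_e\geq w\lfloor b_e/B\rfloor$.
\end{assumption}

Assumption~\ref{assump} keeps successive intersections apart and gives longer blocks more slack. For example, if all blocks share one band $[v^-,v^+]$ and $b_e\geq B$, it holds with $w=(v^+/v^--1)B$.

\begin{problem}
Let $Q_m(B,w)$ be the infimum of $Q(\mathcal P)$ over all paths that have at most $m$ intersections and satisfy Assumption~\ref{assump}. Find the values of $w$ for which $Q_m(B,w)$ stays bounded away from zero as $m\to\infty$.
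\end{problem}

\section{Path Construction and Schedule Design}

\subsection{Schedule Existence}
We begin with two elementary schedules. The first uses a standard greedy packing. The second extends the alternating crossing of \cite{hu}, in the spirit of \cite{lin,dasler19}.

\begin{lemma}\label{lemma_existence}
Every path with $m$ intersections satisfies $1/(4m+2)\leq Q(\mathcal P)\leq1/2$. If $w_e\geq2$ for all $e$, there is a uniform schedule with flow $1/2$.
\end{lemma}

\begin{proof}
The passages through one intersection are at least $1$ apart, and each vehicle makes two of them per lap. Hence $Q(\mathcal P)\leq1/2$.

For the lower bound, let all vehicles use the travel times $b_e$. Let $L$ be the lap time and $\delta_1,\dots,\delta_m$ the times between the two visits to each intersection. Take a maximal set $S\subset\mathbb R/L\mathbb Z$ in which the difference of any two distinct elements has distance at least $1$ from $\{0,\pm\delta_1,\dots,\pm\delta_m\}$. Starting one vehicle at each time in $S$ gives a schedule. By maximality, $(2m+1)|S|$ intervals of length $2$ cover the circle. Thus the flow $|S|/L$ is at least $1/(4m+2)$.

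If $w_e\geq2$, each $I_e$ contains an odd integer. Use these as the travel times in every lap. The lap time is then an even integer $2n$, and we put $t_i(0)=2i$. All headways equal $2$ and $t_i(e)\equiv e\pmod 2$, so {\bf S3} follows from \eqref{parity}.
\end{proof}

\subsection{Braided Paths}\label{sub_braid}
For odd $s$, a {\it braid} of size $s$ is a piece of road that visits $s$ intersections in the order $1,\dots,s,1,\dots,s$. The two halves are its {\it first} and {\it second pass}. A braid of size $1$ is a {\it loop}.

A braid is traced by the polar curve with radius $2+\cos(s\phi/2)$, $0\leq\phi\leq4\pi$. We can open several such curves at their outermost points $\phi=0$ and splice them into a circle, in any order and without further intersections. After shrinking the drawing and adding meanders, the blocks can have any prescribed positive lengths. Hence the intervals \eqref{interval} can be prescribed freely.

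Fix intervals $I,I'$ and $\sigma\in(0,1]$ such that
\begin{equation}\label{braid_condition}
I,I'\subset[B,B+2],\qquad I'-I\subset[\sigma,2).
\end{equation}
A {\it braided path} is a chain of braids in which blocks joining two consecutive sites of a second pass have interval $I'$, and all other blocks have interval $I$. For $w<1$, the choice
\begin{equation}\label{braid_choice}
I=[B,B+w],\quad I'=[B+1,B+1+w]
\end{equation}
satisfies Assumption~\ref{assump}, and also \eqref{braid_condition} with $\sigma=1-w$.

\subsection{Reference Schedule}\label{sub_reference}
Now take any path that satisfies Assumption~\ref{assump} with $w=1+\gamma$, $0<\gamma<1$. Set
\begin{equation}\label{constants}
K=\lceil14/\gamma\rceil,\qquad \eta=1/K,\qquad M=2^{15}K^3.
\end{equation}
We design passage times for all $e\in\mathbb Z$ in the form
\begin{equation}\label{design}
t_i(e)=r_i(e)+x_i(e),\qquad r_i(e)=ih+\Phi(e)+\xi_i(e).
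\end{equation}
The {\it reference time} $r_i$ contains a common nominal profile $\Phi$ and a slowly varying individual offset $\xi_i$. The offsets will ensure that a vehicle deals with only one crossing vehicle at a time. The profile will leave both vehicles room to resolve their conflict, and the corrections $x_i$ will resolve it.

\emph{Nominal profile.} Call block $e$ {\it short} if $b_e<2B$ and {\it long} otherwise, and put $\omega_e=1$ or $\omega_e=2$, respectively. Since $14\eta\leq\gamma$,
\begin{equation}\label{subinterval}
J_e:=[b_e,\,b_e+\omega_e+14\eta]\subset I_e .
\end{equation}
For a short block, $J_e\subset[B,2B+2)$. Let $\Phi(0)=0$ and
\begin{equation}\label{nominal}
\Phi(e)-\Phi(e-1)=b_e+7\eta+p_e.
\end{equation}
Here $p$ is $2m$-periodic, $p_e=1$ on long blocks, and $p_e\in[0,1]$ is to be chosen on short blocks.

If $\Phi(2m)<2M+4$, one vehicle following $\Phi$ already gives a schedule with headway below $2M+4$. We therefore assume otherwise, and put
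\begin{equation}\label{fleet}
n=\Big\lfloor\frac{\Phi(2m)}{2M+4}\Big\rfloor,\quad h=\frac{\Phi(2m)}{n}\in[2M+4,4M+8).
\end{equation}

\emph{Offsets.} Blocks $e$ and $e'$ are {\it twins} if $e\sim e'$ and $e-1\sim e'-1$, as happens in a braid. A block has at most one twin modulo $2m$. It is {\it frozen} if it has a twin $e'$ with $|b_e-b_{e'}|<3$. Directly from this definition, whenever $e\sim e'$,
\begin{equation}\label{propagate}
\begin{aligned}
e\text{ frozen}&\ \Rightarrow\ e'\text{ frozen},\ e-1\sim e'-1,\\
e+1\text{ frozen}&\ \Rightarrow\ e'+1\text{ frozen},\ e+1\sim e'+1.
\end{aligned}
\end{equation}
Two vehicles on frozen twins may be unable to exchange their crossing order, so the offsets are held constant there. Define a clock by $c(0)=0$, with $c(e)-c(e-1)$ equal to $0$ on frozen blocks and $1$ on the others. Given numbers $U_{i,q}\in[0,M]$, $q\in\mathbb Z$, let $F_i$ be the piecewise linear interpolation of $q\mapsto U_{i,q}$, and put
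\begin{equation}\label{offset}
\xi_i(e)=F_i\Big(\frac{c(e)}{MK}\Big)\in[0,M].
\end{equation}
Thus $\xi_i$ does not change over a frozen block, and changes by at most $\eta$ over any other block. In particular, $r_i(e)-r_i(e-1)\in J_e$.

Fix a site $e_0$. Since $\Phi(2m)=nh$, the {\it base times} $ih+\Phi(e)$ of the passages with $e\equiv e_0\pmod{2m}$ run through $\Phi(e_0)+h\mathbb Z$, each value once. Hence, for distinct passages,
\begin{equation}\label{same_branch}
e\equiv f\!\!\pmod{2m}\ \Longrightarrow\ |r_i(e)-r_j(f)|\geq M+4.
\end{equation}

\section{Main Results}

Our main theorem locates the threshold at $w=1$, that is, at one safety time.

\begin{theorem}\label{theorem_main}
Let $B\geq4$, $w\geq0$, and $m\geq1$, and consider planar closed paths that satisfy Assumption~\ref{assump}.
\begin{enumerate}
\item If $w<1$, there is $\alpha=\alpha(B,w)>0$ such that
\begin{equation}
\frac1{4m+2}\leq Q_m(B,w)\leq2m^{-\alpha}.
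\end{equation}
Moreover, on some path with at most $m$ intersections, every schedule has a headway of at least $(1-w)m$.
\item If $1<w<2$, every path has a schedule whose headways are all at most $10^9(w-1)^{-3}$. Hence
\begin{equation}
Q_m(B,w)\geq10^{-9}(w-1)^3.
\end{equation}
\item If $w\geq2$, every path has a uniform schedule with the optimal flow $1/2$. If $w<2$, there is a path, whose number of intersections depends on $B$ and $w$, on which every uniform schedule has flow below $1/(B-1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor_band}
In physical units, consider planar closed paths whose blocks share one speed band $[v^-,v^+]$, $v^-<v^+$, and have length at least $\ell\geq4\tau v^+$. Let
\begin{equation}
\ell^*=\frac{\tau v^+v^-}{v^+-v^-}.
\end{equation}
If $\ell>\ell^*$, every such path has capacity at least $10^{-9}\min\{\ell/\ell^*-1,1\}^3/\tau$. If $\ell<2v^-\ell^*/(v^++v^-)$, in particular if $\ell\leq\ell^*-\tau v^+/2$, the worst-case capacity with at most $m$ intersections decays polynomially in $m$.
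\end{corollary}

Section~\ref{sub_lower} proves the impossibility statements. Sections~\ref{sub_nominal}--\ref{sub_correction} choose the terms $\Phi$, $\xi_i$, and $x_i$ of \eqref{design} in turn. The proofs of Theorem~\ref{theorem_main} and Corollary~\ref{cor_band} are assembled at the end of the section.

\subsection{Loss of Capacity on Braided Paths}\label{sub_lower}
In a braid, the crossing order of two vehicles cannot change, although their time difference is forced to drift.

\begin{lemma}\label{lemma_braid}
Consider any schedule on a braided path, and a braid of size $s$. If a vehicle begins the second pass at time $y$, then no vehicle begins the first pass during
\begin{equation}\label{forbidden}
\big(y-1,\ y+1+\sigma(s-1)\big)\supset[y,\,y+\sigma s).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that one does. Let $d_a$, $a\in\mathbb Z_1^s$, be the time of the second-pass vehicle at intersection $a$ minus that of the first-pass vehicle. Then $-1-\sigma(s-1)<d_1<1$. By \eqref{braid_condition}, $\sigma\leq d_{a+1}-d_a<2$, and by {\bf S3}, $|d_a|\geq1$. Thus $d_1\leq-1$. If $d_a\leq-1$, then $d_{a+1}<1$, and so $d_{a+1}\leq-1$. This gives $d_s\leq-1$, whereas $d_s\geq d_1+\sigma(s-1)>-1$.
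\end{proof}

One braid forces a long headway, but the vehicles might still keep a high flow by traveling in convoys. To exclude this, we use braids of geometrically increasing size, which force gaps at every scale. The final count is the standard one for porous sets; see, e.g., \cite{mattila}.

\begin{lemma}\label{lemma_porous}
Assume \eqref{braid_condition}. Let $\beta=\lceil B\rceil+3$, let $\lambda\geq8\beta/\sigma$ be an odd integer, and let $\alpha=1/(\lambda\ln\lambda)$. For every $m\geq1$, some braided path with at most $m$ intersections has capacity at most $2m^{-\alpha}$.
\end{lemma}

\begin{proof}
Put $G=\lfloor\log_\lambda m\rfloor-1$, so that $\exp(-G/\lambda)\leq2m^{-\alpha}$. If $G\leq0$, the claimed bound is at least $1$ and a single loop suffices. Otherwise, chain braids of sizes $\lambda,\lambda^2,\dots,\lambda^G$ in this order, starting at site $0$. The path has fewer than $\lambda^{G+1}\leq m$ intersections. Fix a schedule, and let $S$ be the set of all times at which a vehicle enters the first braid.

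\textbf{Step 1: A gap at each scale.} Consider braid $g$, of size $s=\lambda^g$. The number $e_g$ of blocks before it satisfies
\[
2e_g=4\sum_{a=1}^{g-1}\lambda^a\leq\frac{4s}{\lambda-1}\leq\frac{\sigma s}2.
\]
Every block has slack at most $2$. So there is a constant $z_g$ such that a vehicle starting a lap at $u\in S$ enters braid $g$ during $[u+z_g,\,u+z_g+\sigma s/2]$. It begins the second pass $s$ blocks later, at a time $y$ with
\[
u\leq y-z_g\leq u+\sigma s/2+(B+2)s.
\]
A vehicle starting a lap in $[y-z_g,\,y-z_g+\sigma s/2)$ would enter braid $g$ during $[y,y+\sigma s)$, contrary to Lemma~\ref{lemma_braid}. Therefore, for all $u\in S$ and $g\in\mathbb Z_1^G$, the interval $[u,u+\beta\lambda^g]$ contains a half-open interval of length $\sigma\lambda^g/2$ that misses $S$.

\textbf{Step 2: Counting.} Let $L_g=2\beta\lambda^g$, and call the intervals $[aL_g,(a+1)L_g)$, $a\in\mathbb Z$, cells of level $g$. For $g\in\mathbb Z_1^G$, such a cell has $\lambda$ children of level $g-1$, and at least one child misses $S$. Indeed, if the first child contains some $u\in S$, the gap from Step~1 lies inside the cell. Its length is $\sigma\lambda^g/2\geq2L_{g-1}$, so it contains a child.

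Consequently, $S$ meets at most $(\lambda-1)^G$ of the $\lambda^G$ cells of level $0$ in any cell of level $G$. By {\bf S2}, each of these holds at most $L_0$ points of $S$. The flow is thus at most $(1-1/\lambda)^G\leq\exp(-G/\lambda)$.
\end{proof}

Uniform schedules are obstructed for a larger range of $w$.

\begin{lemma}\label{lemma_uniform}
If $w<2$, there is a path satisfying Assumption~\ref{assump} on which every uniform schedule has headway greater than $B-1$.
\end{lemma}

\begin{proof}
Let $\delta=(2-w)/2$. For each $b\in(B+\delta\mathbb Z)\cap[B,2B)$, take a loop whose inner block has interval $[b,b+w]$. Join the loops by blocks with interval $[B,B+w]$. The intervals $(b+w-1,b+1)$ have length $2\delta$ and cover $[B+1,2B)$. If the common headway $h$ is at most $B-1$, some multiple $ah$ lies in one of them. It then differs by less than $1$ from every admissible travel time of that loop. Hence a vehicle leaves the loop less than one time unit from the entry that comes $a$ places after its own, contrary to {\bf S3}.
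\end{proof}

\subsection{Selection of the Nominal Profile}\label{sub_nominal}
We return to the setting of Section~\ref{sub_reference}. Two vehicles that meet twice travel along the two sides of a {\it lens}, that is, a quadruple $\Lambda=(e,f;e',f')$ with
\[
e<f,\quad e'<f',\quad e\sim e',\quad f\sim f'.
\]
Its first side consists of the $k=f-e$ blocks $e+1,\dots,f$, and its second side of the $k'=f'-e'$ blocks $e'+1,\dots,f'$. By \eqref{parity}, $k\equiv k'\pmod2$. Let $\kappa$ be the number of unfrozen blocks on the first side plus the number on the second, and define
\begin{gather}
\nu=\Phi(f)-\Phi(e)-\Phi(f')+\Phi(e'),\nonumber\\
R^+=\sum_{a=e+1}^f(\omega_a-p_a),\qquad R^-=\sum_{a=e+1}^fp_a,\label{room}\\
V^\pm(\Lambda)=\min\big\{\pm\nu+\eta\kappa,\ \ 2-2R^\pm\mp\nu-2\eta\kappa\big\}.\label{violation}
\end{gather}
Here $\nu$ is the nominal drift between the sides, and $R^+$ and $R^-$ measure the room to lose and to gain time on the first side. In \eqref{violation}, the first entry tests whether the crossing order can reverse along the lens. The second tests whether the first vehicle lacks room for its half of the reversal. The next lemma rules out both happening together.

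\begin{lemma}\label{lemma_nominal}
The numbers $p_e$ in \eqref{nominal} can be chosen so that $V^+(\Lambda)\leq0$ and $V^-(\Lambda)\leq0$ for every lens with $k<K$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Shape of a violating lens.} Suppose that $V^\pm(\Lambda)>0$ for some admissible $p$. Adding the two entries of \eqref{violation} gives $2R^\pm+\eta\kappa<2$. The first entry then gives $\pm\nu>-2$, and the second gives $\pm\nu<2$. Hence
\begin{equation}\label{shape}
R^\pm<1,\qquad|\nu|<2.
\end{equation}
A long block contributes $1$ to both $R^+$ and $R^-$, so the first side has only short blocks. Since $B\geq4$,
\begin{equation}\label{three}
k'B\leq\Phi(f')-\Phi(e')<k(2B+2)+2\leq3kB,
\end{equation}
and thus $k'<3k$. In particular, there is nothing to prove if all blocks are long.

\textbf{Step 2: Balancing the violations.} For a short block $f$, let $\psi_f^\pm(p)$ be the maximum of $0$ and of the values $V^\pm(\Lambda)$ over the lenses with $k<K$ whose first side ends with block $f$. By Step~1, only lenses with $k'<3K$ matter. Shifting either side by $2m$ does not change $V^\pm$. So $\psi_f^\pm$ is a maximum of finitely many continuous functions of $p$, and is $2m$-periodic in $f$. By \eqref{shape},
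\begin{equation}\label{boundary}
p_f=0\Rightarrow\psi_f^+=0,\qquad p_f=1\Rightarrow\psi_f^-=0.
\end{equation}
Consider the continuous self-map of the cube of admissible $p$ that replaces each $p_f$, for $f$ short, by the projection of $p_f-\psi_f^++\psi_f^-$ onto $[0,1]$. By Brouwer's theorem it has a fixed point $p$. At this point, $\psi_f^+>\psi_f^-$ would force $p_f=0$, and $\psi_f^+<\psi_f^-$ would force $p_f=1$. Both contradict \eqref{boundary}. Hence $\psi_f^+=\psi_f^-$ for every short block $f$.

\textbf{Step 3: The balanced violations vanish.} Let $\psi$ be the largest of these common values, attained at $f$, and suppose that $\psi>0$. Choose lenses $\Lambda^+,\Lambda^-$ that attain $\psi_f^+,\psi_f^-$. After a shift, their second sides end at the same site $f'$.

Every block common to their first sides contributes $1$ to $R^+(\Lambda^+)+R^-(\Lambda^-)$, which is less than $2$ by \eqref{shape}. So one of the two lenses has $k=1$. Assume that it is $\Lambda^+$; the other case follows by exchanging the signs and replacing $p_f$ by $1-p_f$.

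For $\Lambda^+$, the number $k'$ is odd and less than $3$, so $k'=1$. Blocks $f$ and $f'$ are therefore twins. They are frozen, because
\[
|b_f-b_{f'}|\leq|\nu(\Lambda^+)|+|p_f-p_{f'}|<3.
\]
Delete block $f$ from the first side of $\Lambda^-$ and block $f'$ from its second side. Call the result $\Lambda$, allowing empty sides for the moment. Since $\kappa(\Lambda^+)=0$ and $R^+(\Lambda^+)=1-p_f$,
\begin{gather*}
-\nu(\Lambda)=-\nu(\Lambda^-)+\nu(\Lambda^+),\qquad\kappa(\Lambda)=\kappa(\Lambda^-),\\
1-R^-(\Lambda)=\big(1-R^-(\Lambda^-)\big)+\big(1-R^+(\Lambda^+)\big).
\end{gather*}
Each entry of $V^-(\Lambda)$ is thus the sum of the corresponding entries of $V^-(\Lambda^-)$ and $V^+(\Lambda^+)$. It follows that $V^-(\Lambda)\geq2\psi$.

If both sides of $\Lambda$ were empty, then $V^-(\Lambda)=0$. If exactly one were empty, then $|\nu(\Lambda)|\geq B$, contrary to \eqref{shape}, whose derivation also applies to empty sides. Since $f-1\sim f'-1$, we conclude that $\Lambda$ is a lens with $k<K$. Block $f-1$ is short by Step~1, and $\psi_{f-1}^-\geq2\psi>\psi$. This contradiction shows that $\psi=0$, which together with Step~1 proves the lemma.
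\end{proof}

\subsection{Reduction to Pairwise Conflicts}\label{sub_offsets}
Fix $p$ as in Lemma~\ref{lemma_nominal}. Passages $(i,e)$ and $(j,e')$ are {\it partners} if
\[
i\neq j,\qquad e\sim e',\qquad|r_i(e)-r_j(e')|<2.
\]
By \eqref{same_branch}, a passage has at most one partner. We choose the offsets at random, following the idea of \cite{lmr,rothvoss}, and use the following form of the local lemma.

\begin{lemma}\label{lemma_lll}
\cite{alon}: Consider finitely many events determined by independent random variables. Suppose that each has probability at most $\varepsilon$ and shares a variable with at most $D$ of the events, including itself. If $3\varepsilon D\leq1$, then with positive probability none of them occurs.
\end{lemma}

\begin{lemma}\label{lemma_pairs}
The numbers $U_{i,q}$ in \eqref{offset} can be chosen with the following property. If $0<f-e<K$ and both $(i,e)$ and $(i,f)$ have partners, then the two partners are passages of the same vehicle.
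\end{lemma}

\begin{proof}
We distinguish two kinds of triples $(i,e,f)$.

{\bf Case 1}: Blocks $e+1,\dots,f$ are all frozen. Let $(j,e')$ be the partner of $(i,e)$, and put $f'=e'+f-e$. By \eqref{propagate}, $f'\sim f$, and blocks $e'+1,\dots,f'$ are the frozen twins of blocks $e+1,\dots,f$. The offsets are constant on them, and the nominal times of frozen twins differ by less than $4$. Hence $|r_i(f)-r_j(f')|<2+4K$. The reference time of the partner of $(i,f)$ therefore differs from $r_j(f')$ by less than $4+4K\leq M+4$. By \eqref{same_branch}, this partner is $(j,f')$. No condition on the $U_{i,q}$ is needed.

{\bf Case 2}: One of the blocks $e+1,\dots,f$ is unfrozen. Let the $U_{i,q}$ be independent and uniform on $[0,M]$. Call $(j,e')$ a {\it candidate} of $(i,e)$ if $j\neq i$, $e'\sim e$, and their base times differ by less than $M+2$. This relation is deterministic and symmetric, and every partner is a candidate. Since $h\geq2M+4$, a passage has at most one candidate.

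Consider each triple of Case~2 for which $(i,e)$ and $(i,f)$ have candidates belonging to two different vehicles. Its {\it bad event} is that both candidates are partners. It suffices to avoid all bad events.

One of the two interpolation weights in \eqref{offset} is at least $1/2$, so every offset has a density bounded by $2/M$. Given the variables of vehicle $i$, a bad event requires two independent offsets to fall in prescribed intervals of length $4$. Its probability is at most $\varepsilon=64/M^2$.

To count dependencies, call a site $a$ {\it active} if one of the blocks $a-K+1,\dots,a+K$ is unfrozen. By \eqref{propagate}, if $a$ is inactive and $a'\sim a$, then $a'$ is inactive. So all four passages of a bad event are at active sites. The sites with a given clock value form an interval joined by frozen blocks, and only its first $K$ and last $K$ sites can be active. A variable $U_{j,q}$ affects $\xi_j$ for fewer than $2MK$ clock values, and hence affects at most $4MK^2$ passages at active sites.

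A passage occurs in at most $2K$ bad events as $(i,e)$ or $(i,f)$, and in at most $2K$ as a candidate. Thus each variable enters at most $16MK^3$ bad events. Each event uses at most eight variables, so we may take $D=128MK^3$. By \eqref{constants},
\[
3\varepsilon D=24576\,K^3/M<1.
\]
By Lemma~\ref{lemma_lll}, any finite family of bad events can be avoided. They are open subsets of the compact product space $[0,M]^{\mathcal V\times\mathbb Z}$, so all of them can be avoided at once.
\end{proof}

\subsection{Construction of the Safe Schedule}\label{sub_correction}
Fix the offsets as in Lemma~\ref{lemma_pairs}. It remains to let each of two partners supply half of their missing separation.

\begin{lemma}\label{lemma_correction}
There are corrections $x_i(e)\in[-1/2,1/2]$ for which \eqref{design} satisfies {\bf S1--S3} and all headways are at most $6M$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Constraints on one vehicle.} Fix $i$. If $(i,e)$ has partner $(j,e')$, put $d_e=r_i(e)-r_j(e')$. We say that $(i,e)$ {\it leads} if $d_e<0$, or if $d_e=0$ and $i<j$. Otherwise it {\it trails}. Of two partners, one leads and the other trails. A passage without a partner does neither. Define
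\begin{align*}
\underline x(e)&=\begin{cases}(1-|d_e|)/2,&\text{if $(i,e)$ trails},\\-1/2,&\text{otherwise},\end{cases}\\
\overline x(e)&=\begin{cases}-(1-|d_e|)/2,&\text{if $(i,e)$ leads},\\1/2,&\text{otherwise}.\end{cases}
\end{align*}
Then $-1/2\leq\underline x(e)\leq\overline x(e)\leq1/2$. Put $\rho(e,e)=0$ and, for $e<f$,
\begin{align*}
\rho(e,f)&=r_i(f)-r_i(e)-\sum_{a=e+1}^f\min J_a,\\
\rho(f,e)&=\sum_{a=e+1}^f\max J_a-r_i(f)+r_i(e).
\end{align*}
These are distances along a line with positive directed edge lengths, so $\rho$ satisfies the triangle inequality. With $k=f-e$ and $R^\pm$ as in \eqref{room}, it follows from \eqref{subinterval}, \eqref{nominal}, and \eqref{offset} that
\begin{equation}\label{rho_bound}
\rho(f,e)\geq R^++6\eta k,\qquad\rho(e,f)\geq R^-+6\eta k.
\end{equation}

\textbf{Step 2: The constraints are compatible.} We claim that, for all $e<f$,
\begin{equation}\label{compatible}
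\begin{aligned}
\underline x(f)-\overline x(e)&\leq R^++6\eta k,\\
\underline x(e)-\overline x(f)&\leq R^-+6\eta k.
\end{aligned}
\end{equation}
Upper signs below refer to the first inequality, and lower signs to the second. The left side is at most $1$. The right side is at least $1$ if $k\geq K$ or if one of the blocks $e+1,\dots,f$ is long. We may therefore assume that $k<K$, that these blocks are short, and that the left side is positive.

In the first inequality, positivity requires that vehicle $i$ leads at $e$ and trails at $f$. In the second, it requires the reverse. With $\Delta=d_f-d_e$, we get $\pm\Delta=|d_e|+|d_f|$, and the left side equals $1-|\Delta|/2$. Thus $|\Delta|<2$.

By Lemma~\ref{lemma_pairs}, the two partners are passages $(j,e')$ and $(j,f')$ of one vehicle. We have $\Delta\neq0$, since otherwise $d_e=d_f=0$ and the tie rule would give vehicle $i$ the same role twice. Moreover,
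\[
r_j(f')-r_j(e')=r_i(f)-r_i(e)-\Delta
\]
lies strictly between $B-2>0$ and $k(2B+2)+2\leq3kB$. Since $r_j$ increases by at least $B$ per block, $0<f'-e'<3k$. So $\Lambda=(e,f;e',f')$ is a lens with $\kappa<4k$.

The offsets give $|\Delta-\nu|\leq\eta\kappa$. Hence the first entry of $V^\pm(\Lambda)$ is at least $|\Delta|>0$. By Lemma~\ref{lemma_nominal}, the second entry is nonpositive, and so
\[
2R^\pm\geq2\mp\nu-2\eta\kappa\geq2-|\Delta|-3\eta\kappa\geq2-|\Delta|-12\eta k.
\]
This proves \eqref{compatible}.

\textbf{Step 3: The corrections.} We use the usual shortest-path solution of difference constraints,
\[
x_i(f)=\sup_{e\in\mathbb Z}\{\underline x(e)-\rho(e,f)\}.
\]
Taking $e=f$ gives $x_i(f)\geq\underline x(f)$, while \eqref{rho_bound} and \eqref{compatible} give $x_i(f)\leq\overline x(f)$. By the triangle inequality,
\[
-\rho(f-1,f)\leq x_i(f)-x_i(f-1)\leq\rho(f,f-1).
\]
Hence $t_i(f)-t_i(f-1)\in J_f\subset I_f$, which is {\bf S1}.

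Every headway lies in $[h-M-1,\,h+M+1]$, and this interval is contained in $[1,6M]$ by \eqref{fleet}. This gives {\bf S2} and the stated bound.

Finally, consider passages $(i,e)$ and $(j,e')$ with $e\sim e'$. If $i=j$, they are at least $B$ apart by {\bf S1}. If they are partners with reference difference $d$, the trailing one comes later by at least $|d|+2\cdot(1-|d|)/2=1$. In the remaining case, their reference times differ by at least $2$, and the corrections reduce this by at most $1$. Thus {\bf S3} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem_main}]
For Claim 1), use the intervals \eqref{braid_choice}. The two capacity bounds are Lemmas~\ref{lemma_existence} and~\ref{lemma_porous}. For the headway bound, take a single braid whose size $s$ is the largest odd integer not exceeding $m$. The vehicle in Lemma~\ref{lemma_braid} itself enters the braid before the interval \eqref{forbidden}, and again after it. So some headway is at least $2+\sigma(s-1)\geq\sigma(s+1)\geq(1-w)m$.

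For Claim 2), Lemma~\ref{lemma_correction}, or the single vehicle of Section~\ref{sub_reference}, gives headways of at most
\[
6M\leq6\cdot2^{15}(15/\gamma)^3<10^9\gamma^{-3}.
\]
Claim 3) follows from Lemmas~\ref{lemma_existence} and~\ref{lemma_uniform}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_band}]
Let $\mu=v^+/v^-$. In units of $\tau$, Assumption~\ref{assump} holds with $B=\ell/(\tau v^+)$ and $w=(\mu-1)B=\ell/\ell^*$. Claims 2) and 3) of Theorem~\ref{theorem_main} give the first statement.

The condition $\ell<2v^-\ell^*/(v^++v^-)$ is equivalent to $\mu^2B<B+2$. We can then choose $b$ with $\mu B<b<(B+2)/\mu$. Blocks of lengths $\ell$ and $b\tau v^+$ have intervals $I=[B,\mu B]$ and $I'=[b,\mu b]$. These satisfy \eqref{braid_condition} with $\sigma=\min\{1,b-\mu B\}$, so Lemma~\ref{lemma_porous} applies. The two length bounds differ by $\tau v^+v^-/(v^++v^-)<\tau v^+/2$.
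\end{proof}

\begin{remark}
At exactly constant speed, as in the steady state of \cite{hu}, the worst-case capacity has order $1/m$. Take $m$ loops with travel times $B,2B,\dots,mB$ and no slack anywhere. If $S$ is the set of lap starting times, then {\bf S2} and {\bf S3} keep all points of $S,S+B,\dots,S+mB$ at least $1$ apart. Hence $1/(4m+2)\leq Q_m(B,0)\leq1/(m+1)$.
\end{remark}

\section{Numerical Example}
We evaluate the bounds for $\tau=2$~s and the common speed band $[9.5,10.5]$~m/s, for which $\ell^*=199.5$~m. If all blocks are at least $399$~m long, every path carries the optimal flow of $900$ vehicles per hour. If they are at least $200$~m long, the capacity stays bounded away from zero however many intersections there are. If blocks of $189$~m are allowed, it does not.

For a concrete obstruction, take a braid with first-pass blocks of $100$~m and second-pass blocks of $128$~m. Their travel times differ by between $1.66$~s and $3.95$~s, which is less than $2\tau$. With $21$ intersections, Lemma~\ref{lemma_braid} forces a headway of at least $4+20\cdot1.66=37.2$~s. A uniform schedule on this path carries fewer than $97$ vehicles per hour, under any controller.

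\section{Conclusion}
On planar closed paths satisfying Assumption~\ref{assump}, safe and smooth crossing extends to arbitrarily many intersections at a nonvanishing flow when the slack exceeds one safety time, and fails to do so in the worst case when the slack is smaller. With equal headways, a guarantee that is also independent of the block length needs two safety times. Open questions are the critical case $w=\tau$, the best exponents on both sides of the threshold, and whether distributed feedback can attain the threshold.

\begin{thebibliography}{99}

\bibitem{tachet}
R.~Tachet \emph{et al.}, ``Revisiting street intersections using slot-based systems,'' \emph{PLoS ONE}, vol.~11, no.~3, e0149607, 2016.

\bibitem{miculescu}
D.~Miculescu and S.~Karaman, ``Polling-systems-based autonomous vehicle coordination in traffic intersections with no traffic signals,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~2, 2020.

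\bibitem{dasler15}
P.~Dasler and D.~M. Mount, ``On the complexity of an unregulated traffic crossing,'' arXiv:1505.00874, 2015.

\bibitem{hu}
B.-B. Hu, S.~Pei, S.~Ahmed, and B.~Jayawardhana, ``Distributed platoon control for safe and smooth crossing at an unsignalized intersection---Part I: Stability analysis,'' arXiv:2610.28290, 2026.

\bibitem{serafini}
P.~Serafini and W.~Ukovich, ``A mathematical model for periodic scheduling problems,'' \emph{SIAM J. Discrete Math.}, vol.~2, no.~4, 1989.

\bibitem{dasler19}
P.~Dasler and D.~M. Mount, ``Modular circulation and applications to traffic management,'' \emph{Algorithmica}, vol.~81, 2019.

\bibitem{lin}
X.~Lin, M.~Li, Z.-J.~M. Shen, Y.~Yin, and F.~He, ``Rhythmic control of automated traffic---Part II: Grid network rhythm and online routing,'' \emph{Transp. Sci.}, 2021, arXiv:2010.05416.

\bibitem{pu}
F.~Pu, Z.~Li, S.~Rathinam, M.~Zheng, and Y.~Zhou, ``Cyclic modulation control of multi-conflict connected automated traffic,'' arXiv:2601.07114, 2026.

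\bibitem{lmr}
F.~T. Leighton, B.~M. Maggs, and S.~B. Rao, ``Packet routing and job-shop scheduling in $O$(congestion + dilation) steps,'' \emph{Combinatorica}, vol.~14, no.~2, pp.~167--186, 1994.

\bibitem{rothvoss}
T.~Rothvo\ss, ``A simpler proof for $O$(congestion + dilation) packet routing,'' arXiv:1206.3718, 2012.

\bibitem{rademacher}
H.~Rademacher and O.~Toeplitz, ``On closed self-intersecting curves,'' in \emph{The Enjoyment of Mathematics}. Princeton Univ. Press, 1957.

\bibitem{mattila}
P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge Univ. Press, 1995.

\bibitem{alon}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 3rd ed. Wiley, 2008, ch.~5.

\end{thebibliography}

\end{document}
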